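# Online Learning of Convex Hulls at the Statistical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taking the convex hull of a class leaves its sequential Rademacher complexity unchanged. We ask what it does to the finer sequential complexities, and whether it can separate them from their classical counterparts. We show that, up to logarithms and a constant change of scale, the sequential fat-shattering dimension of the hull is at most the *sequential* dimension of the class times the *classical* dimension of the hull. For any $N$ bounded functions, the minimax square-loss regret against their hull exceeds its i.i.d. counterpart by a factor of at most $O(\log^{2/3}N)$, and this is sharp. For every infinite binary class of finite Littlestone dimension $d$, the regret exponent of the hull is $1/(3-2a)$, where $a$ is the exponent of offline combinatorial discrepancy. If the VC dimension is $v$, the regret is $O_v((d^2T)^{v/(2v+1)})$. The best general bound previously available was $O(\sqrt{dT})$.

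## 1. Introduction

We study the cost of dropping the i.i.d. assumption when competing with mixtures of simple predictors. Fix a nonempty class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and let $\mathcal G=\operatorname{conv}(\mathcal F)$. On each of $T$ rounds an adversary presents $x_t\in\mathcal X$, a learner predicts $\hat y_t$, and the adversary reveals $y_t$. The learner's *regret* is
$$\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{g\in\mathcal G}\sum_{t=1}^T(g(x_t)-y_t)^2 .$$

For i.i.d. data, convex hulls are well understood. Starting from Maurey's sampling argument (Pisier, 1981), the work of Dudley (1987), Ball and Pajor (1990), Haussler (1995), van der Vaart and Wellner (1996) and Carl (1997) showed that the hull of a class of VC dimension $v$ has entropy $O(\delta^{-2v/(v+1)})$ at scale $\delta$. Entropy in turn governs the optimal rates (Haussler and Opper, 1997; Yang and Barron, 1999).

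For adversarial data, Rakhlin, Sridharan and Tewari (2015a,b) introduced sequential versions of Rademacher complexity, covering numbers and the fat-shattering dimension. They observed that the first is the same for $\mathcal F$ and $\mathcal G$. Combined with the theorem of Alon et al. (2021), this gives regret $O(\sqrt{dT})$ and sequential dimension $O(d/\alpha^2)$ at scale $\alpha$ for the hull of a class of Littlestone dimension $d$. We know of no better general bounds; see also Anderson and Benedikt (2025).

Rakhlin and Sridharan (2014) showed that rates below $\sqrt T$ are governed by sequential entropy, so the online and i.i.d. rates agree when the two entropies do. Such agreement is usually checked with a cover in the supremum norm, which no infinite binary class has at small scales. Particular hulls have been treated directly, including monotone functions (Kotłowski et al., 2016) and the $\ell_1$ ball with worst-case covariates (Gerchinovitz and Yu, 2014). The work closest to ours in spirit is that of Foster et al. (2017), who use martingale decoupling to replace sequential by empirical Rademacher complexity. Since Rademacher complexity does not distinguish a class from its hull, that comparison does not reach the rates studied here.

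This leaves a basic question. The hull of a simple class is typically nonparametric, and it offers an adaptive adversary many scales to exploit. *If $\mathcal F$ is easy to learn online, can its hull be polynomially harder online than it is for i.i.d. data?* We show that it cannot. The whole cost of adaptivity is controlled by the sequential entropy of $\mathcal F$ itself, and we find the sharp dependence on that entropy. Any classical entropy estimate for the hull therefore transfers to the online problem.

Our comparison theorems are non-constructive: they bound the value of the game through its dual. The bound for VC classes comes from an explicit, though inefficient, strategy.

## 2. Minimax Value and the Statistical Benchmark

Predictions and labels lie in $[-2,2]$, which leaves room for noise around every $g\in\mathcal G$. Since the loss is convex, deterministic strategies suffice. The *minimax value* $\mathcal V_T=\mathcal V_T(\mathcal G)$ is the infimum over strategies of the worst-case regret. Appendix A gives its dual form.

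We compare it with the minimax cumulative excess risk
$$\mathcal V_T^{\rm iid}=\inf_{\text{strategies}}\ \sup_P\ \Big\{\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-T\inf_{g\in\mathcal G}\mathbb E_P(g(x)-y)^2\Big\},$$
where the pairs $(x_t,y_t)$ are drawn independently from a finitely supported law $P$. Clearly $0\le\mathcal V_T^{\rm iid}\le\mathcal V_T$.

Logarithms are natural, $C$ and $c$ denote positive universal constants, and $\Delta_N$ is the probability simplex in $\mathbb R^N$.

## 3. Sequential and Classical Complexities

We use the definitions of Rakhlin et al. (2015a). A *tree* $\mathbf x$ of depth $T$ assigns to each path $\epsilon\in\{\pm1\}^T$ labels $\mathbf x_t(\epsilon)$ that depend only on $\epsilon_1,\dots,\epsilon_{t-1}$. The class $\mathcal F$ *$\alpha$-shatters* $\mathbf x$ if there is a real-valued tree $\mathbf s$ such that every path has an $f\in\mathcal F$ with
$$\epsilon_t\big(f(\mathbf x_t(\epsilon))-\mathbf s_t(\epsilon)\big)\ge\alpha/2\quad\text{for all }t.$$
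The largest depth of such a tree is $\mathrm{fat}_\alpha(\mathcal F)$. Restricting to trees $\mathbf x,\mathbf s$ that are constant on levels gives the classical dimension $\mathrm{vc}_\alpha(\mathcal F)$. A *binary* class is $\{0,1\}$-valued, and its Littlestone dimension is $\mathrm{Ldim}=\mathrm{fat}_1$.

A set of real-valued trees is a *$\gamma$-cover* of $\mathcal F$ on $\mathbf x$ if, for every $f$ and every path, one of the trees is within $\gamma$ of $f$ at all nodes of that path. Let $\mathcal N_\infty(\gamma,\mathcal F,T)$ be the smallest size of a cover, maximized over $\mathbf x$. It is at most $|\mathcal F|$, and Rakhlin et al. (2015a,b) prove
$$\mathcal N_\infty(\gamma,\mathcal F,T)\le\Big(\frac{2eT}{\gamma}\Big)^{\mathrm{fat}_\gamma(\mathcal F)},\qquad \mathcal N_\infty(0,\mathcal F,T)\le\sum_{i\le d}\binom Ti,\tag{1}$$
the latter for binary classes with $\mathrm{Ldim}=d$. For uniformly random $\epsilon$ they also prove
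$$\mathbb E\sup_{g\in\mathcal G}\sum_t\epsilon_tg(\mathbf x_t(\epsilon))=\mathbb E\sup_{f\in\mathcal F}\sum_t\epsilon_tf(\mathbf x_t(\epsilon))\le\sqrt{2T\log\mathcal N_\infty(0,\mathcal F,T)}.\tag{2}$$
We measure the sequential complexity of the *base class* by the integer
$$L(\gamma,T)=1+\lceil\log\mathcal N_\infty(\gamma,\mathcal F,T)\rceil .$$

We measure the *hull* classically. For $P\subseteq\mathbb R^n$, let $\mathcal M(r,P)$ be the largest size of a subset with pairwise Euclidean distances greater than $r$. The *uniform entropy* of $\mathcal G$ is
$$H(\delta)=\sup_n\ \sup_{x_1,\dots,x_n}\log\mathcal M\big(\delta\sqrt n,\ \mathcal G|_{x_{1:n}}\big),$$
where points may repeat. Mendelson and Vershynin (2003) proved that
$$H(\delta)\le C\,\mathrm{vc}_{c\delta}(\mathcal G)\log(2/\delta),\qquad 0<\delta<1.\tag{3}$$

## 4. Structural Properties

Our comparison rests on two properties of the simplex. The first says that a martingale in $\Delta_N$ has small quadratic variation in a weighted Euclidean norm, provided the weights may be chosen in hindsight. Its main ingredient is Doob's $L\log L$ inequality, in the pathwise form of Acciaio et al. (2013).

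Fix deterministic times $0=t_0\le\dots\le t_K=T$, and call the sets $I_k=\{t_{k-1}+1,\dots,t_k\}$ *blocks*. Blocks may be empty.

**Lemma 1.** *Let $w_0,\dots,w_T$ be a martingale in $\Delta_N$ with positive coordinates, on a finite probability space. Put $\mu^k_i=\max_{t_{k-1}\le t\le t_k}w_{t,i}$. Then*
$$\mathbb E\sum_k\|\mu^k\|_1\le2(K+\log N),\qquad \mathbb E\sum_k\sum_{t\in I_k}\sum_i\frac{(w_{t,i}-w_{t-1,i})^2}{\mu_i^k}\le2\log N.$$

The second property says that the classical entropy of a polytope controls the log-determinant of every weighting of its vertices. This is why it does no harm to choose the weights in hindsight.

**Lemma 2.** *Let $a_1,\dots,a_N\in\mathbb R^n$ and $r>0$ satisfy $\log\mathcal M(r,\operatorname{conv}\{a_i\})\le h$. For every $\mu\in[0,\infty)^N$,*
$$\log\det\Big(\mathrm{Id}+r^{-2}\sum_i\mu_i(a_i-a_1)(a_i-a_1)^{\mathsf T}\Big)\le512\,(1+h)\max\{1,\|\mu\|_1\}.$$

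Together they bound the dual form of regret under a hypothesis that involves only one path at a time.

**Proposition 3.** *On a finite probability space with filtration $(\mathcal A_t)_{t=0}^T$, let $\phi_t\in\mathbb R^N$ be $\mathcal A_{t-1}$-measurable, let $y_t\in[-2,2]$ be $\mathcal A_t$-measurable, and put $m_t=\mathbb E[y_t\mid\mathcal A_{t-1}]$. Let $L\ge\max\{K,\log N\}$ and $r>0$. Suppose that, for every outcome and every block $I$,*
$$\log\mathcal M\big(r,\{(\langle u,\phi_t\rangle)_{t\in I}:u\in\Delta_N\}\big)\le h.$$
*Then every $\mathcal A_T$-measurable $w\in\Delta_N$ satisfies*
$$\mathbb E\sum_t\big[(m_t-y_t)^2-(\langle w,\phi_t\rangle-y_t)^2\big]\le\frac{8L^2r^2}{K}+2^{14}K(1+h).$$

The next lemma lets us pass from regret back to shattering. Repeating the nodes of a shattered tree is a standard device; for square-loss lower bounds of this type see Rakhlin and Sridharan (2014) and Jia et al. (2025). We give an information-theoretic proof, which is unaffected by functions that overshoot the margin.

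**Lemma 4.** *If $\mathcal H\subseteq[-1,1]^{\mathcal X}$ $\alpha$-shatters a tree of depth $D$ and $T\ge D\lceil100/\alpha^2\rceil$, then $\mathcal V_T(\mathcal H)\ge D$.*

## 5. Main Results

Both $\mathrm{fat}_\alpha(\mathcal F)$ and $\mathrm{vc}_\alpha(\mathcal G)$ are lower bounds on $\mathrm{fat}_\alpha(\mathcal G)$. In view of (3), our first theorem says that their product is essentially an upper bound.

**Theorem 5.** *Let $0<\alpha\le1$ and $\gamma=\alpha/400$.*

1. *If $\mathcal F$ is finite, then $\mathrm{fat}_\alpha(\mathcal G)\le C\log(2|\mathcal F|)\,(1+H(\gamma))$.*
2. *If $\mathcal F$ is binary with $\mathrm{Ldim}(\mathcal F)=d\ge1$, then $\mathrm{fat}_\alpha(\mathcal G)\le Cd\log(2/\alpha)\,(1+H(\gamma))$.*
3. *In general, $\mathrm{fat}_\alpha(\mathcal G)\le CB\log(2B/\alpha)$, where $B=(1+\mathrm{fat}_\gamma(\mathcal F))(1+H(\gamma))$.*

Bounds on the sequential covering numbers of $\mathcal G$ follow from (1).

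### 5.1 Regression

Define the classical quantity $\mathcal E_T=\inf_{\delta>0}\{T\delta^2+H(\delta)\}$.

**Theorem 6.** *For every $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $T\ge1$, with $L=L(1/T,T)$,*
$$\frac{\mathcal E_T}{48}-3\ \le\ \mathcal V_T^{\rm iid}\ \le\ \mathcal V_T\ \le\ CL^{2/3}(1+\mathcal E_T).$$
*In particular, $\mathcal V_T\le CL^{2/3}(1+\mathcal V_T^{\rm iid})$.*

The first inequality is an instance of the bound of Haussler and Opper (1997). The last is our contribution. For $N$ functions on an arbitrary domain, the price of adaptivity is thus $O(\log^{2/3}N)$, whatever the horizon. For a class of Littlestone dimension $d$ it is $O((d\log T)^{2/3})$. Section 6.1 shows that the exponent $2/3$ cannot be lowered.

### 5.2 Binary Classes

For a binary class, we can now identify the online exponents with an offline combinatorial quantity. Let
$$\mathrm{disc}(n)=\max_{S\subseteq\mathcal X,\,|S|\le n}\ \min_{\sigma\in\{\pm1\}^S}\ \max_{f\in\mathcal F}\Big|\sum_{x\in S}\sigma_xf(x)\Big|,\qquad a=\limsup_{n\to\infty}\frac{\log\mathrm{disc}(n)}{\log n}.$$

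**Theorem 7.** *Let $\mathcal F$ be an infinite binary class. If $\mathrm{Ldim}(\mathcal F)=\infty$, then $\mathcal V_T\ge\lfloor T/100\rfloor$. Otherwise*
$$\limsup_{\alpha\to0}\frac{\log\mathrm{fat}_\alpha(\mathcal G)}{\log(1/\alpha)}=\frac1{1-a},\qquad\limsup_{T\to\infty}\frac{\log\mathcal V_T}{\log T}=\frac1{3-2a}.$$

The Littlestone dimension therefore decides whether the hull is learnable, and discrepancy decides the exponent. Under a bound on the growth function we can also remove all logarithms.

**Theorem 8.** *Let $\mathcal F$ be binary with $1\le\mathrm{Ldim}(\mathcal F)=d<\infty$. Suppose it has at most $A(n+1)^v$ restrictions to any $n$ points, where $A,v\ge1$. Then for $T\ge1$ and $0<\alpha\le1$,*
$$\mathcal V_T\le C_{A,v}\,(d^2T)^{\frac v{2v+1}},\qquad \mathrm{fat}_\alpha(\mathcal G)\le C_{A,v}\,(d/\alpha)^{\frac{2v}{v+1}}.$$

By the Sauer–Shelah lemma, one may take $A=1$ and $v$ equal to the VC dimension. The proof combines the subsampled learner of Alon et al. (2021) with the multiscale form of Maurey's argument used for classical hulls. The additional step is to name label patterns online, in the order in which they appear, somewhat as for the branching experts of Gofer et al. (2013). This is what puts $v$, and not $d$, in the exponent.

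## 6. Further Examples

We first show that the preceding bounds are sharp, and then give three applications.

### 6.1 Step Functions

Let $\mathcal F$ consist of the functions $x\mapsto\mathbf 1\{x\ge i\}$, $1\le i\le N+1$, on $\{1,\dots,N\}$. Its hull is the set of nondecreasing $[0,1]$-valued functions.

**Proposition 9.** *For this class, $H(\delta)\le C/\delta$ and $\mathcal V_T^{\rm iid}\le CT^{1/3}$. For $N$ large, integers $1\le k\le\sqrt N$, and $\log N\le T\le N$,*
$$\mathrm{fat}_{1/k}(\mathcal G)=\Theta(k\log N),\qquad\mathcal V_T=\Theta(T^{1/3}\log^{2/3}N).$$

Thus Theorem 5(1) and Theorem 6 are tight up to constants. So is Theorem 8 for $v=1$, including its dependence on $d$. The exponent $2/3$ also appears in the upper bound of Kotłowski et al. (2016) for isotonic regression. Theorem 6 shows that no class of $N$ functions has a larger gap.

### 6.2 Hyperplanes over Finite Fields

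**Proposition 10.** *For every integer $v\ge1$ there is a binary class satisfying the hypotheses of Theorem 8, with $A=2$ and $d\le2v+1$, for which*
$$\mathrm{fat}_\alpha(\mathcal G)=\Theta_v(\alpha^{-2v/(v+1)})\ \text{ as }\alpha\to0,\qquad\mathcal V_T=\Theta_v(T^{v/(2v+1)})\ \text{ as }T\to\infty.$$

### 6.3 Lines in the Plane

Indicators of lines in $\mathbb R^2$ have Littlestone dimension $2$. Chazelle and Lvov (2001) proved that the worst-case discrepancy of $n$ points and $n$ lines is $n^{1/6}$ up to logarithms. By (8) below, allowing all lines does not change this exponent. Theorem 7 then gives regret exponent $3/8$ for mixtures of lines. This is below the exponent $2/5$ that VC dimension alone would give, and it requires no sequential version of the underlying incidence geometry.

### 6.4 Margin Based Mistake Bounds

Suppose labels $y_t\in\{\pm1\}$ satisfy $y_t(g(x_t)-\frac12)\ge\gamma$ for some weighted vote $g\in\mathcal G$. Following Littlestone (1988) and Ben-David et al. (2009), keep the votes that have achieved this margin so far, and predict the label whose surviving set has the larger $\mathrm{fat}_{2\gamma}$. Each mistake lowers this dimension. Under the hypotheses of Theorem 8, the number of mistakes is therefore $O_{A,v}((d/\gamma)^{2v/(v+1)})$. For every fixed Littlestone class, the usual $\gamma^{-2}$ dependence can be improved by a power.

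### 6.5 Transductive Learning

Proposition 3 also yields a guarantee for each individual sequence of covariates. Put
$$\mathcal E(x_{1:T})=\inf_{r>0}\big\{r^2+\log\mathcal M(r,\mathcal G|_{x_{1:T}})\big\}.$$

**Proposition 11.** *There is a strategy whose regret on every sequence is at most $C\,L(1/T,T)\,(1+\mathcal E(x_{1:T}))$. Conversely, for every $x_{1:T}$, a learner who knows $x_{1:T}$ in advance has regret at least $\mathcal E(x_{1:T})/48-3$ for some labels.*

Consider, for instance, regression on the unit $\ell_1$ ball with covariates in $[-1,1]^N$. On every design, a single strategy comes within a factor $O(\log 2N)$ of one plus the minimax regret for that design known in advance.

## 7. Discussion

Along any one path, a martingale of mixtures behaves as if it lived in a Hilbert space. The Hilbert space depends on the path, but Lemma 1 bounds the cost of choosing it and Lemma 2 controls all choices at once. This is why classical entropy suffices.

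Two questions remain open. We do not know whether the factor $\log(2/\alpha)$ in Theorem 5(2), or the corresponding $\log^{2/3}T$ in Theorem 6, is needed for Littlestone classes. We also do not know whether Proposition 11 can be achieved in time polynomial in $N$ and $T$.

## Appendix A. The Dual Game

**Lemma 12.** *Restrict the adversary's covariate sequence to a nonempty set $\mathcal S\subseteq\mathcal X^T$. The minimax regret equals the supremum of*
$$\mathbb E\Big[\sum_t(m_t-y_t)^2-\inf_{g\in\mathcal G}\sum_t\big(g(\mathbf x_t(\epsilon))-y_t\big)^2\Big]$$
*over trees $\mathbf x$ with all paths in $\mathcal S$ and over all laws of $\epsilon\in\{\pm1\}^T$. Here $y_t=2\epsilon_t$ and $m_t=\mathbb E[y_t\mid\epsilon_{1:t-1}]$.*

**Proof.** This is the usual minimax argument (compare Rakhlin and Sridharan, 2014). Define functions of the history by
$$U_T=\sup_g\sum_t\big(2g(x_t)y_t-g(x_t)^2\big),\qquad U_{t-1}=\sup_{x_t}\inf_{\hat y_t}\sup_{y_t}\big\{\hat y_t^2-2\hat y_ty_t+U_t\big\},$$
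where $x_t$ ranges over admissible continuations. The value is $U_0$.

By backward induction, $U_t$ is convex in $y_{1:t}$. Indeed, for fixed $y_t$ the braces are jointly convex in $(\hat y_t,y_{1:t-1})$, and suprema and partial minimization preserve convexity. We may therefore restrict $y_t$ to $\pm2$.

The minimax theorem now exchanges $\hat y_t\in[-2,2]$ with a distribution on these two labels, and the best response to that distribution is its mean. Choosing a nearly optimal covariate and distribution after each history produces the tree and the law. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** Let $\Psi(w)=\sum_iw_i\log w_i\in[-\log N,0]$. For $s\le t$, the martingale property gives
$$\mathbb E\,\mathrm{KL}(w_t\|w_s)=\mathbb E\Psi(w_t)-\mathbb E\Psi(w_s).$$
So the expected divergences along any partition of time sum to at most $\log N$. Taylor's theorem gives $p\log(p/q)-p+q\ge(p-q)^2/(2\max\{p,q\})$. Summing this over coordinates and rounds proves the second inequality.

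For the first, let $u_0,\dots,u_n$ be one coordinate on one block, and let $u_t^*$ be its running maximum. Summation by parts gives
$$u_n\log\frac{u_n^*}{u_0}=\sum_t(u_t-u_{t-1})\log\frac{u_{t-1}^*}{u_0}+\sum_tu_t\log\frac{u_t^*}{u_{t-1}^*}.$$
The first sum has mean zero. The second is at least $u_n^*-u_0$, because $u_t=u_t^*$ in each nonzero term and $p\log(p/q)\ge p-q$. The left side is at most $u_n\log(u_n/u_0)+u_n^*/e$. Summing over coordinates,
$$(1-1/e)\,\mathbb E\|\mu^k\|_1\le1+\mathbb E\,\mathrm{KL}(w_{t_k}\|w_{t_{k-1}}).$$
Summing over $k$ finishes the proof. ∎

**Proof of Lemma 2.** Rescale so that $r=1$. For $\Sigma\succeq0$, the map $s\mapsto\log\det(\mathrm{Id}+s\Sigma)$ is nondecreasing, concave and zero at $0$. We may thus assume $\|\mu\|_1=1$. Put $b_i=a_i-a_1$, $\Sigma=\sum_i\mu_ib_ib_i^{\mathsf T}$ and $k=\lfloor h\rfloor+1$. Suppose, for a contradiction, that $\log\det(\mathrm{Id}+\Sigma)>512k$.

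We select $k$ vertices greedily, as in D-optimal design (Wynn, 1970). Set $B_0=\mathrm{Id}$ and $B_j=B_{j-1}+c_jc_j^{\mathsf T}/k$, where $c_j\in\{b_i\}$ maximizes $c^{\mathsf T}B_{j-1}^{-1}c$. By monotonicity and concavity of $\log\det$,
$$512k<\log\det(B_{j-1}+\Sigma)\le\log\det B_{j-1}+\operatorname{tr}(B_{j-1}^{-1}\Sigma)\le\log\det B_{j-1}+c_j^{\mathsf T}B_{j-1}^{-1}c_j .$$
At each step, either $\log\det B_{j-1}\ge256k$ already, or $\det B_j\ge257\det B_{j-1}$. Hence $\det B_k\ge256^k$.

Let $U$ have columns $c_1/k,\dots,c_k/k$, and put $Q=\mathrm{Id}+kU^{\mathsf T}U$. Then $\det Q=\det B_k$, and $a_1+U[0,1]^k\subseteq\operatorname{conv}\{a_i\}$. A maximal separated set provides at most $e^h$ points $z'\in[0,1]^k$ such that each $z\in[0,1]^k$ has $\|U(z-z')\|\le1$ for one of them. For that point,
$$(z-z')^{\mathsf T}Q(z-z')\le2k.$$
A ball of radius $\sqrt{2k}$ in $\mathbb R^k$ has volume at most $(4\pi e)^{k/2}$. Each of these ellipsoids therefore has volume at most $(4\pi e/256)^{k/2}<e^{-k}$. They cover the unit cube, so $1<e^{h-k}$, contradicting $k>h$. ∎

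**Proof of Proposition 3.** By continuity, we may assume that $w$ has positive coordinates. Put $w_t=\mathbb E[w\mid\mathcal A_t]$, $\eta_t=w_t-w_{t-1}$ and $\xi_t=y_t-m_t$. The $t$th summand equals
$$2\xi_t(\langle w,\phi_t\rangle-m_t)-(\langle w,\phi_t\rangle-m_t)^2.$$
Orthogonality of martingale increments gives
$$\mathbb E\,\xi_t(\langle w,\phi_t\rangle-m_t)=\mathbb E\,\xi_t\langle\eta_t,\phi_t\rangle,\qquad\mathbb E(\langle w,\phi_t\rangle-m_t)^2\ge\sum_{s\ge t}\mathbb E\langle\eta_s,\phi_t\rangle^2.$$
The coordinates of $\eta_s$ sum to zero, so on the right sides we may replace $\phi_t$ by $\psi_t=\phi_t-\phi_{t,1}\mathbf 1$. Discarding pairs $s,t$ in different blocks, it suffices to bound
$$\mathbb E\sum_k\sum_{s\in I_k}\Big[2\xi_s\langle\eta_s,\psi_s\rangle-\sum_{t\in I_k,\,t\le s}\langle\eta_s,\psi_t\rangle^2\Big].\tag{4}$$

Fix an outcome and a block. The next step is deterministic, so the weights need not be adapted. Let $W=\operatorname{diag}(\mu^k)$, with $\mu^k$ from Lemma 1. For $\lambda>0$ and $t_{k-1}\le s\le t_k$, put
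$$Q_s=\lambda W^{-1}+\sum_{t\in I_k,\,t\le s}\psi_t\psi_t^{\mathsf T}.$$
Since $|\xi_s|\le4$, we have $2\xi_s\langle\eta_s,\psi_s\rangle\le\eta_s^{\mathsf T}Q_s\eta_s+16\,\psi_s^{\mathsf T}Q_s^{-1}\psi_s$. The bracket in (4) is therefore at most
$$\lambda\,\eta_s^{\mathsf T}W^{-1}\eta_s+16\,\psi_s^{\mathsf T}Q_s^{-1}\psi_s.$$
As in the analysis of online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001),
$$\psi_s^{\mathsf T}Q_s^{-1}\psi_s=1-\frac{\det Q_{s-1}}{\det Q_s}\le\log\frac{\det Q_s}{\det Q_{s-1}}.$$
Put $a_i=(\phi_{t,i})_{t\in I_k}$. Telescoping, using $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$, and applying Lemma 2, we get
$$\sum_{s\in I_k}\psi_s^{\mathsf T}Q_s^{-1}\psi_s\le\log\det\Big(\mathrm{Id}+\frac1\lambda\sum_i\mu_i^k(a_i-a_1)(a_i-a_1)^{\mathsf T}\Big)\le512(1+h)\Big(1+\frac{r^2\|\mu^k\|_1}\lambda\Big).$$
By Lemma 1, (4) is at most $2\lambda L+2^{13}(1+h)(K+4Lr^2/\lambda)$. Choose $\lambda=4Lr^2/K$. ∎

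**Proof of Lemma 4.** We begin with an inequality that will be used again. Let $\theta$ be a hidden parameter, and let $\mathcal A_{t-1}$ contain everything observed before $y_t$, including $x_t$. Given $\theta$ and $\mathcal A_{t-1}$, draw $y_t\in\{\pm2\}$ with mean $g_t=g_\theta(x_t)\in[-1,1]$. Put $m_t=\mathbb E[y_t\mid\mathcal A_{t-1}]$. Every $\mathcal A_{t-1}$-measurable prediction satisfies
$$\mathbb E\big[(\hat y_t-y_t)^2-(g_t-y_t)^2\big]=\mathbb E(\hat y_t-g_t)^2\ge\mathbb E(m_t-g_t)^2\ge3\,\mathrm I(\theta;y_t\mid\mathcal A_{t-1}),\tag{5}$$
where $\mathrm I$ is mutual information. The last step bounds relative entropy by the $\chi^2$-divergence, which equals $(g_t-m_t)^2/(4-m_t^2)$.

Now take $\theta$ uniform on $\{\pm1\}^D$, and let $g_\theta$ realize the path $\theta$ of the shattered tree. In stage $j$, present $\mathbf x_j(\theta)$ for $n=\lceil100/\alpha^2\rceil$ rounds and then reveal $\theta_j$.

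By Hoeffding's inequality, comparing the stage's average label with $\mathbf s_j(\theta)$ recovers $\theta_j$ with error probability at most $e^{-n\alpha^2/32}<0.05$. By Fano's inequality, revealing $\theta_j$ then adds at most $0.2$ nats of information. The observations eventually determine $\theta$, so the chain rule gives
$$\sum_t\mathrm I(\theta;y_t\mid\mathcal A_{t-1})\ge D(\log2-0.2)\ge D/3.$$
By (5), every strategy has
$$\mathbb E\sum_{t\le Dn}\big[(\hat y_t-y_t)^2-(g_\theta(x_t)-y_t)^2\big]\ge D.\tag{6}$$
In any further rounds, repeat the last covariate and draw labels in the same way. By (5), these rounds contribute a nonnegative amount. ∎

To apply Proposition 3 to an infinite class, we need a cover that adds no classical entropy of its own.

**Lemma 13.** *Let $\mathbf x$ have depth $T$ and let $\gamma>0$. There is a $[-1,1]^N$-valued tree $\boldsymbol\phi$, with $N\le\mathcal N_\infty(\gamma,\mathcal F,T)$, such that on every path:*

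1. *each $g\in\mathcal G$ has a $w\in\Delta_N$ with $|g(\mathbf x_t)-\langle w,\boldsymbol\phi_t\rangle|\le\gamma$ for all $t$;*
2. *for every $r>0$ and every list $I$ of $n$ nodes of the path, with repetitions allowed,*
$$\mathcal M\big(r+2\gamma\sqrt n,\{(\langle u,\boldsymbol\phi_t\rangle)_{t\in I}:u\in\Delta_N\}\big)\le\mathcal M\big(r,\mathcal G|_{(\mathbf x_t)_{t\in I}}\big).$$

**Proof.** Take a smallest $\gamma$-cover of $\mathcal F$ and clip it to $[-1,1]$. For a tree $\mathbf v$ in the cover, call a node *bad* if no $f\in\mathcal F$ is within $\gamma$ of $\mathbf v$ at that node and all its ancestors. At each bad node with no bad ancestor, choose an $f$ that is within $\gamma$ at all strict ancestors, and relabel the node and its descendants by the values of $f$.

Paths on which $\mathbf v$ approximated a member of $\mathcal F$ are unchanged, so we still have a cover. Moreover, on every path each tree is now within $\gamma$ of some member of $\mathcal F$. Use these trees as the coordinates of $\boldsymbol\phi$. Both approximation properties pass to convex combinations. The first gives (1), and the second gives (2) by the triangle inequality. ∎

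**Proof of Theorem 5.** Suppose $\mathcal G$ $\alpha$-shatters a tree of depth $D\ge1$, and put $L=L(\gamma,D)$. We claim that
$$D\le2^{15}L\,(1+H(\gamma)).\tag{7}$$
Take $\boldsymbol\phi$ from Lemma 13. The linear functions $\langle w,\cdot\rangle$, $w\in\Delta_N$, $(\alpha/2)$-shatter $\boldsymbol\phi$. Let $w_\theta$ realize the path $\theta$. Run the experiment from the proof of Lemma 4 on $\boldsymbol\phi$. It lasts $T=D\lceil400/\alpha^2\rceil\le401D/\alpha^2$ rounds.

If $L>T$, then (7) is trivial. Otherwise split the rounds into $K=L$ blocks of length at most $2T/L$. For each outcome, all covariates lie on one path. By Lemma 13(2), Proposition 3 applies with $r=3\gamma\sqrt{2T/L}$ and $h=H(\gamma)$. Combining it with (6), for $\hat y_t=m_t$ and $w=w_\theta$, gives
$$D\le144\gamma^2T+2^{14}L(1+H(\gamma)).$$
The first term is at most $D/2$, which proves (7).

Part 1 follows immediately. For part 3, (1) and (7) give $D\le CB\log(2eD/\gamma)$, and hence $D\le C'B\log(2B/\alpha)$.

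For part 2, we may assume $u=D/d\ge1$. On the shattered tree, the left side of (2) is at least $\alpha D/2$. Therefore $u\le8\alpha^{-2}\log(eu)\le16\alpha^{-2}\sqrt u$, so $u\le256/\alpha^4$. Now (1) gives $L\le Cd\log(2/\alpha)$. ∎

**Proof of Theorem 6.** *Upper bound.* Put $K=\lceil L^{2/3}\rceil\le L$. If $K>T$, predicting zero has regret at most $4T\le4K$, so assume $K\le T$. Fix a tree and a law as in Lemma 12, and apply Lemma 13 with $\gamma=1/T$.

On each path, let $w\in\Delta_N$ minimize $\sum_t(\langle w,\boldsymbol\phi_t\rangle-y_t)^2$. The square loss is $6$-Lipschitz on $[-1,1]$, so this minimum exceeds the infimum over $\mathcal G$ by at most $6$. Use $K$ blocks of length at most $2T/K$. Proposition 3, with $r=(\delta+2/T)\sqrt{2T/K}$ and $h=H(\delta)$, yields
$$\mathcal V_T\le6+\frac{16L^2}{K^2}\,T\Big(\delta+\frac2T\Big)^2+2^{14}K(1+H(\delta))\le CL^{2/3}\big(1+T\delta^2+H(\delta)\big).$$

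*Lower bound.* We follow Haussler and Opper (1997). Assume $\mathcal E_T>0$, and choose $\delta$ with $T\delta^2=\mathcal E_T/3$. Then $H(\delta)\ge2\mathcal E_T/3$. So there are an empirical measure $P_X$ and $M\ge e^{\mathcal E_T/3}$ functions $g_\theta\in\mathcal G$ that are $\delta$-separated in $L_2(P_X)$.

Draw $\theta$ uniformly, covariates independently from $P_X$, and labels as in (5). Writing $Z$ for the data, (5) gives $\mathcal V_T^{\rm iid}\ge3\,\mathrm I(\theta;Z)$. Let $p_\theta$ be the law of $Z$ given $\theta$. The variational formula for relative entropy, applied to the posterior with test function $\log\sqrt{p_\theta(Z)}$, gives
$$\mathrm I(\theta;Z)\ge-\mathbb E\log\frac1M\sum_{\theta'}\sqrt{\frac{p_{\theta'}(Z)}{p_\theta(Z)}}.$$
Label laws with means $g,g'\in[-1,1]$ have Hellinger affinity at most $1-(g-g')^2/48$. By independence and Jensen's inequality,
$$\mathrm I(\theta;Z)\ge-\log\big(M^{-1}+e^{-T\delta^2/48}\big)\ge\frac{\mathcal E_T}{144}-\log2.\qquad∎$$

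**Proof of Theorem 7.** The first assertion is Lemma 4 with $\alpha=1$. Now let $d=\mathrm{Ldim}(\mathcal F)<\infty$, and put
$$p=\limsup_{\delta\to0}\frac{\log(1+H(\delta))}{\log(1/\delta)}.$$
This is finite by (3) and the bound $\mathrm{fat}_\alpha(\mathcal G)\le256d/\alpha^4$ obtained above. By (3) and Theorem 5(2), both $\mathrm{vc}_\alpha(\mathcal G)$ and $\mathrm{fat}_\alpha(\mathcal G)$ have exponent $p$.

For every $\delta$, monotonicity of $H$ gives $\min\{T\delta^2,H(\delta)\}\le\mathcal E_T\le T\delta^2+H(\delta)$. Hence $1+\mathcal E_T$ has exponent $p/(p+2)$. By Theorem 6 and (1), so does $1+\mathcal V_T$.

It remains to prove that $p=1/(1-a)$, a purely classical statement. Random signs and the Sauer–Shelah lemma give $a\le1/2$. Suppose $\mathcal G$ classically $\alpha$-shatters $n$ points. For any signs $\sigma$, subtracting the functions that realize $\sigma$ and $-\sigma$ gives $\alpha n\le2\max_f|\sum_x\sigma_xf(x)|$. Thus $\alpha n\le2\,\mathrm{disc}(n)$, and $p\le1/(1-a)$.

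For the converse, consider the incidence matrix of $m$ sets on $n\ge2$ points. Let $\mathrm{herdisc}$ be the largest discrepancy of its restriction to a subset of the points. Let $\mathrm{detlb}$ be the maximum of $|\det B|^{1/k}$ over all $k$ and all $k\times k$ submatrices $B$. Lovász et al. (1986) and Matoušek (2013) proved, respectively, the two inequalities
$$\tfrac12\,\mathrm{detlb}\le\mathrm{herdisc}\le C\log(mn)\sqrt{\log n}\ \mathrm{detlb}.\tag{8}$$

Let $B=(f_j(x_i))$ be a nonsingular $k\times k$ matrix with columns $a_j$, and put $\tau=|\det B|^{1/k}\in[1,\sqrt k]$. With $\Sigma=\frac1k\sum_j(a_j-a_1)(a_j-a_1)^{\mathsf T}$, we have $BB^{\mathsf T}/k\preceq2\Sigma+2a_1a_1^{\mathsf T}$. For $r^2=\tau^2/(ek)$ it follows that
$$k=\log\det\frac{BB^{\mathsf T}}{kr^2}\le2\log\det(\mathrm{Id}+\Sigma/r^2)+\log(1+2ek^2).$$
Lemma 2 now gives $k\le C\big(1+H(\tau/(2k))\big)$.

An infinite binary class has infinite rank, so such matrices exist for every $k$, and $p\ge1$. For any $p'>p$, the same inequality gives $\tau=O(k^{1-1/p'})$. Applying (8) with $m\le(n+1)^d$ yields $a\le1-1/p'$. Let $p'\downarrow p$. ∎

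**Proof of Theorem 8.** We construct a randomized strategy with the stated expected regret on each fixed sequence. Averaging its predictions gives a deterministic strategy that is no worse.

*Step 1: approximations at all scales.* For a nonempty subclass and a point $x$, call a label *default* if restricting to that label at $x$ leaves the larger Littlestone dimension. Break ties toward $0$, and put $\mathrm{Ldim}(\emptyset)=-1$. The default label is always attained, and restricting to the other label strictly lowers the dimension (Littlestone, 1988).

Let $J=\lceil\log_2T\rceil$. Draw independent uniform $\omega_1,\dots,\omega_T\in[0,1]$. Put $S_j=\{t:\omega_t\le2^j/T\}$ for $0\le j\le J$, and $S_{-1}=\emptyset$. The learner knows these sets.

Fix $f$ and $j$. At time $t$, consider the functions that agree with $f$ at all $x_s$ with $s\in S_j$, $s<t$. Say that $f$ *deviates* at $t$ if $f(x_t)$ is not the default label of this subclass. Let $f_t^j=f(x_t)$ if $t\in S_j$, and let $f_t^j$ be the default label otherwise.

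At most $d$ deviations occur in $S_j$, and whether one occurs at $t$ is independent of $\omega_t$. Hence
$$\mathbb E\,\#\{t:f_t^j\ne f(x_t)\}\le dT2^{-j}.$$
This is trivially true also for $j=-1$ and $j=J$. With $e_t^j(f)=f_t^j-f_t^{j-1}$, we obtain
$$f(x_t)=f_t^{-1}+\sum_{j=0}^Je_t^j(f),\qquad\mathbb E\sum_te_t^j(f)^2\le3dT2^{-j}.\tag{9}$$
The term $f_t^{-1}$ does not depend on $f$.

*Step 2: naming patterns online.* Fix $j\ge0$. A *pattern* is a sequence $(f(x_t))_{t\in S_j}$ with $f\in\mathcal F$. There are at most $N_j=\lfloor A(|S_j|+1)^v\rfloor$ patterns. Since $S_{j-1}\subseteq S_j$, the value $e_t^j(f)$ depends on $f$ only through its pattern up to time $t$. In this step we count only deviations in $S_j$.

Exactly one pattern, $\pi_0$, has no deviations. Any other pattern $\pi$ is *born* at its last deviation. Its *parent* $\pi'$ agrees with it before that time and takes default labels from that time on. Number the patterns starting with $\pi_0$ and continuing in order of birth, breaking ties lexicographically. Define $\phi_t^j\in\mathbb R^{N_j}$ by
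$$\phi^j_{t,\pi_0}=e_t^j(\pi_0),\qquad\phi^j_{t,\pi}=e_t^j(\pi)-e_t^j(\pi'),$$
with unused coordinates equal to zero.

A coordinate vanishes before its pattern is born. The patterns born by time $t$, their numbers, and their entries up to time $t$ are determined by $x_{1:t}$. So the learner can compute $\phi_t^j$ on round $t$. Telescoping along the chain of parents gives
$$e_t^j(f)=\langle z^j(f),\phi_t^j\rangle\quad\text{for all }t,$$
where $z^j(f)\in\{0,1\}^{N_j}$ has at most $d+1\le2d$ ones.

*Step 3: experts.* Let $b_0,\dots,b_J>0$ be chosen below. For each tuple $z=(z^j)_j$ with $z^j\in\mathbb Z_{\ge0}^{N_j}$, introduce an expert who predicts
$$f_t^{-1}+\sum_j\frac{2d}{b_j}\langle z^j,\phi_t^j\rangle,$$
clipped to $[-2,2]$. Give the coordinates of $z^j$ independent geometric priors with mean $b_j/N_j$. The prior mass $q(z)$ then satisfies
$$\log\frac1{q(z)}=\sum_j\Big[N_j\log\Big(1+\frac{b_j}{N_j}\Big)+\|z^j\|_1\log\Big(1+\frac{N_j}{b_j}\Big)\Big].$$
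Run the algorithm of Appendix C on these experts.

Fix $g=\mathbb E_{f\sim\nu}f\in\mathcal G$. Independently for each $j$, draw a Poisson number of functions from $\nu$, with mean $b_j/(2d)$, and let $z^j$ be the sum of their vectors $z^j(f)$. Conditionally on $\omega$, we have $\mathbb E\|z^j\|_1\le b_j$. The unclipped prediction of this random expert has conditional mean $g(x_t)$ and conditional variance $\sum_j(2d/b_j)\,\mathbb E_\nu e_t^j(f)^2$.

Clipping does not increase the loss. We use (9), Appendix C, and the inequality $\log(1+u)\le u^\beta/\beta$ for $0<\beta\le1$. For any $\beta_j\in(0,1)$, the expected regret against $g$ is at most
$$\sum_{j=0}^J\Big[\frac{6d^2T}{2^jb_j}+\frac{32}{\beta_j(1-\beta_j)}(\mathbb EN_j)^{\beta_j}\,b_j^{1-\beta_j}\Big].$$

*Step 4: tuning.* Put $R=(d^2T)^{v/(2v+1)}$ and $\rho_j=2^jR^{-1/v}$. The first term in the bracket is $6R^2/(\rho_jb_j)$. Since $|S_j|$ is binomial with mean at most $2^j$, we have $\mathbb EN_j\le C_{A,v}2^{jv}=C_{A,v}R\rho_j^v$.

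- If $\rho_j<1$, take $b_j=R\rho_j^{-2}$ and $\beta_j=3/4$. The bracket is at most $C_{A,v}R\rho_j^{1/4}$.
- If $\rho_j\ge1$, take $b_j=R\rho_j^{-1/2}$ and $\beta_j=1/(4v)$. The bracket is at most $C_{A,v}R\rho_j^{-1/8}$.

Both series are geometric, so $\mathcal V_T\le C_{A,v}R$.

Finally, if a tree of depth $D$ is $\alpha$-shattered, Lemma 4 gives $D\le C_{A,v}(101\,d^2D/\alpha^2)^{v/(2v+1)}$. Solving for $D$ proves the second bound. ∎

**Proof of Proposition 9.** Monotone $[0,1]$-valued functions have $L_2$ entropy $O(1/\delta)$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). For bounded labels and a bounded class with uniform entropy $O(\delta^{-p})$, $0<p<2$, the minimax excess risk from $n$ samples is $O(n^{-2/(2+p)})$ (Rakhlin et al., 2017). Summing over $n$ with $p=1$ gives $\mathcal V_T^{\rm iid}\le CT^{1/3}$. The other upper bounds follow from Theorems 5(1) and 6.

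For the lower bounds, split the domain into $k$ consecutive intervals of at least $\lfloor\sqrt N\rfloor$ points. In the $j$th interval, run a binary search for the location of a jump from $(j-1)/k$ to $j/k$. Concatenating the searches gives a $(1/k)$-shattered tree of depth at least $ck\log N$. Lemma 4 then gives
$$\mathcal V_T\ge\min\{ck\log N,\ \lfloor T/(100k^2)\rfloor\}.$$
Take $k=\lceil(T/\log N)^{1/3}\rceil$. ∎

**Proof of Proposition 10.** Let $\mathcal X$ be the disjoint union of the $v$-dimensional projective spaces over $\mathbb F_q$, for $q=2,4,8,\dots$. Let $\mathcal F_0$ consist of the zero function and the indicators of their hyperplanes. Put $\mathcal F=\mathcal F_0\cup(1-\mathcal F_0)$.

Predicting $1$ exactly on the span of the positive examples seen so far makes at most $v$ mistakes on $\mathcal F_0$. Hence $\mathrm{Ldim}(\mathcal F_0)\le v$, and $\mathcal F$ has at most $2(n+1)^v$ restrictions to $n$ points. Switching to the complementary rule after $v+1$ mistakes shows that $\mathrm{Ldim}(\mathcal F)\le2v+1$.

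One space has $n\in[q^v,2q^v]$ points and equally many hyperplanes. Its incidence matrix satisfies
$$B^{\mathsf T}B=q^{v-1}\,\mathrm{Id}+\frac{q^{v-1}-1}{q-1}\mathbf 1\mathbf 1^{\mathsf T}.$$
So $\|B^{-1}\sigma\|_1\le nq^{-(v-1)/2}\le2q^{(v+1)/2}$ for every sign vector $\sigma$. On this space, $\mathcal G$ contains $\frac12\mathbf 1+\frac12Bw$ whenever $\|w\|_1\le1$. All $n$ points are therefore $\alpha$-shattered when $\alpha\le\frac12q^{-(v+1)/2}$.

Choosing the largest such $q$ gives $\mathrm{fat}_\alpha(\mathcal G)\ge c_v\alpha^{-2v/(v+1)}$. Lemma 4 with $\alpha=T^{-(v+1)/(4v+2)}$ gives the lower bound on $\mathcal V_T$. The upper bounds are Theorem 8. ∎

**Proof of Proposition 11.** For the lower bound, repeat the lower-bound proof of Theorem 6 on the fixed covariates. Use functions that are $r$-separated on $x_{1:T}$, with $r^2=\mathcal E(x_{1:T})/3$. Their data distributions have pairwise affinities at most $e^{-r^2/48}$, and the rest is unchanged.

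For the upper bound, put $L=L(1/T,T)$. Adjoin a dummy point at which all functions vanish. This does not increase $L$, and appending the dummy point to a sequence does not change $\mathcal E$.

For $R\ge1$, restrict the adversary to sequences with $\mathcal E(x_{1:T})<R$. These satisfy $\log\mathcal M(\sqrt R,\mathcal G|_{x_{1:T}})\le R$. Argue as in the proof of Theorem 6, now with $K=L$ blocks, all but one of them empty, and with $r=3\sqrt R$ and $h=R$. We obtain a strategy with regret at most $CLR$. The same bound holds on shorter sequences with $\mathcal E<R$, because padding with the dummy point and label $0$ cannot decrease regret.

The quantity $\mathcal E$ does not increase on passing to a subsequence. On round $t$, after seeing $x_t$, let $i\ge0$ be the least integer with $\mathcal E(x_{1:t})<2^i$. Use the strategy for $R=2^i$, starting it afresh whenever $i$ increases. The total regret is at most the sum of the regrets of the phases. This geometric sum is at most $CL(1+\mathcal E(x_{1:T}))$. ∎

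## Appendix C. Exponential Weights for the Square Loss

We recall a standard bound (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Suppose countably many experts $z$, with prior $q$, predict in $[-2,2]$. Weight each expert by $q(z)e^{-\Lambda_z/32}$, where $\Lambda_z$ is its cumulative loss so far, and predict the weighted average.

For $y\in[-2,2]$, the map $u\mapsto e^{-(u-y)^2/32}$ is concave on $[-2,2]$. On round $t$, the total weight is therefore multiplied by at most $e^{-(\hat y_t-y_t)^2/32}$. Comparing the final total weight with the weight of one expert shows that the regret against $z$ is at most $32\log(1/q(z))$.

## References

B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

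A. Anderson and M. Benedikt. From learnable objects to learnable random objects. arXiv:2504.00847, 2025.

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.*, 1997.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

B. Chazelle and A. Lvov. A trace bound for the hereditary discrepancy. *Discrete Comput. Geom.*, 2001.

R. Dudley. Universal Donsker classes and metric entropy. *Ann. Probab.*, 1987.

D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.

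S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoret. Comput. Sci.*, 2014.

E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. *COLT*, 2013.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.

Z. Jia, Y. Polyanskiy, and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. Preprint, 2025.

W. Kotłowski, W. Koolen, and A. Malek. Online isotonic regression. *COLT*, 2016.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

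J. Matoušek. The determinant bound for discrepancy is almost tight. *Proc. Amer. Math. Soc.*, 2013.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015a. arXiv:1006.1138.

A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015b.

A. Rakhlin, K. Sridharan, and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

V. Vovk. Competitive on-line statistics. *Int. Statist. Rev.*, 2001.

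H. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
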